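# On the optimal worst-case complexity of the variable metric proximal point algorithm in fixed dimension for every relative error below one

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable metric proximal point algorithm of Burke and Qian seeks a zero of a maximal monotone operator on $\mathbb R^n$ from proximal steps that have a fixed parameter and a relative error $\delta$. We determine its optimal worst-case complexity when the only hypothesis on the operator is that it has a zero in a given unit ball. The dimension is fixed, the methods are deterministic and see only the approximate steps, and only these steps are counted. For every $\delta<1$ we give a method that reaches residual $\varepsilon$ in $O(\log^n(1/\varepsilon))$ steps, although each step may be nearly perpendicular to the true one. For every $\delta>0$ this order is optimal, even for smooth convex programs. If $\delta=\varepsilon^\gamma$ with $\gamma>0$ fixed, the optimal power of the logarithm is $\min\{n,\lceil 1/(2\gamma)\rceil\}$.

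**Key words.** maximal monotone operator – proximal point methods – variable metric – relative error – oracle complexity

## 1. Introduction

Let $T$ be a maximal monotone operator on $\mathbb R^n$, fix $\lambda>0$, and put $D=(I+\lambda T)^{-1}-I$. The variable metric proximal point algorithm (VMPPA) of Burke and Qian [1,2] for the inclusion $0\in T(z)$ is the iteration

$$z^{k+1}=z^k+H_kw^k,\qquad \|w^k-D(z^k)\|\le\delta_k\|w^k\| .$$

In [2], Burke and Qian describe the aim of the subject as super-linear convergence with $\lambda$ fixed, with imprecise values of $D$, and with little smoothness. They obtain it for the Broyden and BFGS updates. They assume that the tolerances $\delta_k$ are summable, that $T^{-1}$ has a first-order expansion with quadratic remainder at the origin, that $\lambda$ is large, and that the iterates already converge linearly.

We ask what rate can be guaranteed when all four assumptions are dropped and the matrices $H_k$ are chosen as well as possible. Let $N_n(\varepsilon,\delta)$ be the number of steps with tolerance $\delta$ that a deterministic method needs, in the worst case, to reach $\|D(z)\|\le\varepsilon$ when $T$ has a zero in the unit ball. Our main result is that

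$$N_n(\varepsilon,\delta)\asymp\log^n(1/\varepsilon)\quad\text{as }\varepsilon\to0,\qquad\text{for every fixed } n\ge1 \text{ and } \delta\in(0,1). \tag{1}$$

Thus the best guaranteed residual after $k$ steps is $\exp(-\Theta(k^{1/n}))$. We show that this rate is the same for $\delta_k\equiv0.99$ as for the summable tolerances $\delta_k=(k+2)^{-100}$. We also find the exact thresholds at which greater accuracy lowers the exponent in (1).

The main contribution is the upper bound. When $\delta$ is close to one, a step $w^k$ excludes only a thin cone of possible solutions, so it gives no cutting plane. Its projection onto a hyperplane may point opposite to the projection of $D(z^k)$, so nested bisection does not apply directly either. We use instead the convexity of the set of maps that are consistent with the observed steps. If two of these maps have distant zeros, the segment between them contains a map for which suitably corrected steps are reliable on some hyperplane. A search in that hyperplane then finds a small residual for this fictitious map, and hence for the true one.

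In [13], Rockafellar introduces the relative error criterion with summable tolerances. In [16], Solodov and Svaiter show that the classical algorithm can diverge with a constant tolerance, and they restore convergence by a projection. Their method requires an exact element of $T(z^k+w^k)$, which is more information than $w^k$. Le, Mordukhovich, and Théra [9] study approximate solutions under bounded errors that are not summable.

With exact information, cutting plane methods need $O(n\log(1/\varepsilon))$ evaluations. See Nemirovsky and Yudin [11] for convex minimization, Huang, Khachiyan, and Sikorski [6] for nonexpansive maps, and Soleymani, Farina, and Jaillet [15] for related bounds with exact or sufficiently accurate resolvents. Kerger, Molinaro, Jiang, and Basu [7] transfer convex optimization methods to oracles with small absolute errors.

Relative errors in gradients go back to Polyak [12]. Recent upper and lower bounds for this model are in [8,18,19,20]. They concern gradient-type methods whose cost is a power of $1/\varepsilon$ or of a condition number. We know of no published bound that is polylogarithmic in $1/\varepsilon$ for general monotone operators in dimension $n\geq 2$ with a fixed $\delta>0$.

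Several of our tools have precedents. Recursion on the dimension gives $O(\log^n(1/\varepsilon))$ for fixed points in the maximum norm with exact values [14], although it is not optimal there [3]. Arguing about all problems consistent with the data is standard in information-based complexity [17]. Our lower bound uses a resisting oracle [11], and it nests independent binary searches as does the planar lower bound for Tarski fixed points in [4].

Three limitations should be stated. The constant in our upper bound grows rapidly with $n$ and $1/(1-\delta)$, and the method is not offered as a practical one. Its matrices $H_k$ are not secant updates. Finally, the lower bound does not cover randomized methods, or methods that also receive function values or exact elements of the graph of $T$.

Section 2 fixes the model. Section 3 proves the upper bound in (1), and Sect. 4 proves the lower bound. Section 5 treats tolerances that tend to zero.

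We write $\mathbb B$ for the closed Euclidean unit ball and $P_S$ for the orthogonal projection onto a subspace $S$. We put $\log_+=\max\{0,\log\}$. The relation $a\asymp b$ means that $a/b$ stays between two positive constants.

## 2. The variable metric proximal point algorithm with relative errors

A *method* queries points $z^0,z^1,\dots$, each determined by the earlier replies. The reply at $z^k$ is any vector $w^k$ satisfying

$$(\mathcal L_\delta)\qquad \|w^k-D(z^k)\|\le\delta\|w^k\| .$$

If $w^k=0$, then $z^k$ is a solution. Otherwise any point can be written as $z^k+H_kw^k$. So these methods are the instances of the VMPPA in which $H_k$ is an arbitrary function of the replies received so far.

We also use the stronger criterion of [13] and [2],

$$(\mathcal L'_\delta)\qquad \operatorname{dist}\big(0,\lambda T(z^k+w^k)+w^k\big)\le\delta\|w^k\| .$$

It implies $(\mathcal L_\delta)$ because, by [13, Proposition 3],

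$$\|w-D(z)\|\le\operatorname{dist}\big(0,\lambda T(z+w)+w\big). \tag{2}$$

**Definition 1.** *$N_n(\varepsilon,\delta)$ is the least $N$ for which some method has the following property. For every maximal monotone $T$ on $\mathbb R^n$ with a zero in $\mathbb B$, and for all replies satisfying $(\mathcal L_\delta)$, it makes at most $N$ queries and returns a queried point $z$ with $\|D(z)\|\le\varepsilon$.*

Other balls are reduced to $\mathbb B$ by translation and scaling. We work with $F=-D$. For a Euclidean space $E$, let $\mathcal F(E)$ be the set of maps $F:E\to E$ such that

$$\langle F(z)-F(z'),z-z'\rangle\ge\|F(z)-F(z')\|^2\qquad\text{for all } z,z'. \tag{3}$$

**Proposition 1.**

a) *A map $F$ equals $-D$ for some maximal monotone $T$ if and only if $F\in\mathcal F(\mathbb R^n)$. In that case $F$ and $T$ have the same zeros.*

b) *A map satisfying (3) on a subset of $E$ extends to a member of $\mathcal F(E)$.*

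c) *The set $\mathcal F(E)$ is convex, and its members are nonexpansive and maximal monotone. If $F\in\mathcal F(E)$, $p\in E$, and $S$ is a subspace, then $u\mapsto P_SF(p+u)$ belongs to $\mathcal F(S)$.*

Parts a) and b) are consequences of Minty's theorem [10]. Part c) follows from (3), the convexity of $\|\cdot\|^2$, and the maximality of continuous monotone maps.

## 3. Arbitrary tolerances below one

The induction on the dimension needs a more flexible notion of approximation.

**Definition 2.** *Let $\sigma\in(0,1]$. A vector $g$ is a $\sigma$-approximation of $v$ if*

$$\|v\|\le\|g\|\qquad\text{and}\qquad\langle g,v\rangle\ge\sigma\|g\|^2 .$$

*A record is a finite list of pairs $(z,g)$ of queries and replies. A map $F$ $\sigma$-fits a record if $g$ is a $\sigma$-approximation of $F(z)$ for each of its pairs.*

*Remarks.* 1) A $\sigma$-approximation satisfies $\sigma\|g\|\le\|v\|\le\|g\|$.

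2) If $w$ satisfies $(\mathcal L_\delta)$ at $z$, then $\|D(z)\|\le(1+\delta)\|w\|$ and $\langle w,D(z)\rangle\ge(1-\delta)\|w\|^2$. Hence $g=-(1+\delta)w$ is a $\sigma$-approximation of $F(z)$ with $\sigma=(1-\delta)/(1+\delta)$.

3) If $B$ is symmetric with eigenvalues in $[1,1/\sigma]$, then $Bv$ is a $\sigma$-approximation of $v$. So the definition also covers steps distorted by an unknown metric that changes at every query.

### 3.1. Statement of the method and convergence results

Fix a target $\tau>0$. The following procedure is defined for arbitrary replies $g\in E$, whether or not any map fits them.

**Search$(E,\sigma,x,\rho)$:**

Let $n=\dim E$. If $n=0$, query the only point of $E$ and stop. Otherwise set

$$r=11^{n-1},\qquad M=\lceil104\,r/\sigma\rceil,\qquad\sigma'=\sigma/(40r),\qquad x_0=x,\qquad\rho_j=2^{-j}\rho .$$

Let $J\ge0$ be the least integer with $\rho_J\le\sigma\tau$. For $j=0,\dots,J-1$ perform the following round.

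1. Choose a set $\mathcal N\subset x_j+\frac32\rho_j\mathbb B$ of at most $(1+6M^2)^n$ points such that every point of this ball is within $\rho_j/(2M^2)$ of $\mathcal N$.

2. For each pair $a\ne b$ in $\mathcal N$, put
$$\ell=\|b-a\|,\qquad p=\tfrac12(a+b),\qquad S=(b-a)^\perp, \tag{4}$$
and run Search$(S,\sigma',0,2\ell)$. When that search queries $u\in S$, query $p+u$ and receive a reply $g$. Form
$$q=P_Sg+\frac{2\|g\|}{\ell}\,u,\qquad g'=2\|g\|\frac{q}{\|q\|}, \tag{5}$$
with $g'=0$ if $q=0$, and give it the reply $g'$.

3. Choose a map $F'\in\mathcal F(E)$ that $\sigma$-fits the record of this round and has a zero $y$. If there is none, or if $\|y-x_j\|>\frac32\rho_j$, terminate the search. Otherwise set $x_{j+1}=y$.

After the last round, query $x_J$.

*Remarks.* 1) A maximal $\rho_j/(2M^2)$-separated subset of the ball serves in Step 1, by comparison of volumes.

2) Step 3 is a finite convex problem. First find vectors $v^i$ such that $g^i$ is a $\sigma$-approximation of $v^i$ and the pairs $(z^i,v^i)$ satisfy (3). Then solve the linear inequalities $\langle v^i,z^i-y\rangle\ge\|v^i\|^2$ for $y$. Proposition 1 b) supplies $F'$, and only $y$ is used.

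The linear inequalities are always solvable. Otherwise Farkas' lemma gives convex weights $c_i$ with $\sum c_iv^i=0$ and $\sum c_i\langle v^i,z^i-v^i\rangle<0$. This contradicts the sum of the inequalities (3) with weights $c_ic_j$.

**Theorem 1.** *Let $\dim E=n$.*

(i) *Whatever the replies, Search$(E,\sigma,x,\rho)$ makes at most $C(n,\sigma)\big(1+\log_+(\rho/\tau)\big)^n$ queries, and they all lie in $x+11^n\rho\,\mathbb B$.*

(ii) *If the record of the run is $\sigma$-fitted by some $F\in\mathcal F(E)$ with a zero in $x+\rho\mathbb B$, then some reply has norm at most $\tau$.*

**Theorem 2.** *Let $n\ge1$, $\delta\in[0,1)$, and $\varepsilon\in(0,\frac12]$. Let $T$ be maximal monotone on $\mathbb R^n$ with $Z=T^{-1}(0)\neq\emptyset$, and let the replies satisfy $(\mathcal L_\delta)$. There are constants $C,c>0$, depending only on $n$ and $\delta$, such that the following hold.*

(i) *$N_n(\varepsilon,\delta)\le C\log^n(1/\varepsilon)$.*

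(ii) *A method that is given only $n$ and $\delta$ achieves $\min_{i\le k}\|D(z^i)\|\le\exp(-ck^{1/n})$ for all sufficiently large $k$.*

(iii) *Suppose we are given $x$, $R>0$, and $\kappa\ge2$ such that $\operatorname{dist}(x,Z)\le R$, and such that $\operatorname{dist}(z,Z)\le\kappa\|D(z)\|$ whenever $\|D(z)\|\le R$. Then a point within $\varepsilon R$ of $Z$ can be found with at most $C\log^{n-1}(\kappa)\log(\kappa/\varepsilon)$ queries.*

*Remarks.* 1) If $T^{-1}$ is Lipschitz continuous at the origin with modulus $\alpha$, in the sense of [2], then the error bound in (iii) holds for small $R$ with $\kappa=\max\{2,1+\alpha/\lambda\}$. So (iii) gives a linear rate for every $\lambda>0$ and every $\delta<1$, with only polylogarithmic dependence on $\alpha/\lambda$.

2) The condition $\delta<1$ cannot be relaxed when $n\ge2$. Take $D(z)=\bar z-z$. Criterion $(\mathcal L_1)$ reads $\|D(z)\|^2\le2\langle w,D(z)\rangle$. An adversary can keep $\bar z_1$ in an interval away from the first coordinates of all queries and always reply with a large multiple of $\pm(1,0,\dots,0)$. This reveals nothing about $\bar z_2$.

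### 3.2. Convergence proofs

The first lemma constructs the fictitious map.

**Lemma 1.** *Suppose that $F,F'\in\mathcal F(E)$ both $\sigma$-fit a record whose replies are nonzero, and that they have zeros $\bar z$ and $y$ with $\|y-\bar z\|>\rho/2$. Let $M\ge8$ be an integer, and let every point of $\bar z+\frac\rho2\mathbb B$ be within $\rho/(2M^2)$ of the finite set $\mathcal N$. Then there are $a\ne b$ in $\mathcal N$ and $\hat F\in\mathcal F(E)$ such that, in the notation (4):*

(a) *$\hat F(p+\hat u)=0$ for some $\hat u\in S$ with $\|\hat u\|\le2\ell$;*

(b) *$\|\hat F(z)\|\le2\|g\|$ and $\langle g,\hat F(z)\rangle\ge\frac\sigma2\|g\|^2$ for every pair $(z,g)$ of the record;*

(c) *$\langle\hat F(z),z-e\rangle\ge-\frac1M\|g\|\,(4\|z-e\|+3\ell)$ for every such pair and for $e\in\{a,b\}$.*

*Proof.* For $\mu\in(0,1)$ and $t\in[0,1]$ put

$$F_0(z)=(1-\mu)F(z)+\mu(z-\bar z),\qquad F_1(z)=(1-\mu)F'(z)+\mu(z-y),\qquad F_t=(1-t)F_0+tF_1 .$$

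These maps lie in $\mathcal F(E)$ by Proposition 1 c). The record is finite and its replies are nonzero, so we can fix $\mu$ so small that $F_0$ and $F_1$ satisfy (b). By convexity every $F_t$ satisfies (b). Moreover, for each pair of the record,

$$\|F_t(z)-F_s(z)\|\le4|t-s|\,\|g\| . \tag{6}$$

Each $F_t$ is continuous and strongly monotone with modulus $\mu$, so it has a unique zero $z_t$. The curve $t\mapsto z_t$ joins $\bar z$ to $y$. It is continuous because

$$\mu\|z_t-z_s\|\le\|F_t(z_s)\|=|t-s|\,\|F_1(z_s)-F_0(z_s)\| .$$

Let $t_*$ be the first $t$ with $\|z_t-\bar z\|=\rho/2$, and divide $[0,t_*]$ into $M$ closed intervals of equal length. On one of them the curve has diameter $d\ge\rho/(2M)$. Choose $\alpha,\beta$ in that interval with $\|z_\alpha-z_\beta\|=d$. Since $\rho/(2M^2)\le d/M$, there are $a,b\in\mathcal N$ with

$$\|a-z_\alpha\|\le d/M,\qquad\|b-z_\beta\|\le d/M .$$

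Then $\ell\ge3d/4$, so $d/M<\ell/2$. Hence $z_\alpha$ and $z_\beta$ lie on opposite sides of the hyperplane $p+S$. Choose $t$ between $\alpha$ and $\beta$ with $z_t\in p+S$, and set $\hat F=F_t$. Part (a) follows from

$$\|z_t-p\|\le\tfrac12\big(\|z_t-a\|+\|z_t-b\|\big)\le d+d/M\le2\ell .$$

To prove (c), write

$$\langle\hat F(z),z-a\rangle=\langle F_t(z)-F_\alpha(z),z-a\rangle+\langle F_\alpha(z),z-z_\alpha\rangle+\langle F_\alpha(z),z_\alpha-a\rangle .$$

The first term is at least $-4\|g\|\|z-a\|/M$ by (6). The second is nonnegative by monotonicity. The third is at least $-2\|g\|d/M\ge-3\|g\|\ell/M$. The same argument applies to $b$ and $\beta$. $\square$

The second lemma shows that the correction in (5) makes up for what the projection loses.

**Lemma 2.** *In Lemma 1, suppose that $r\ge1$ and $M\ge104\,r/\sigma$. Let $(p+u,g)$ be a pair of the record with $u\in S$ and $\|u\|\le2r\ell$. Then $q\ne0$ in (5), and $g'$ is a $\sigma/(40r)$-approximation of $P_S\hat F(p+u)$.*

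*Proof.* Put $z=p+u$, $v=\hat F(z)$, and $\nu=(b-a)/\ell$. The vectors $z-a$ and $z-b$ are $u\pm\frac\ell2\nu$, and their norms are at most $(2r+\frac12)\ell$. Lemma 1 (c) gives

$$\langle v,u\rangle\pm\tfrac\ell2\langle v,\nu\rangle\ge-\frac{(8r+5)\ell}{M}\|g\|\ge-\frac{\sigma\ell}{8}\|g\|$$

for both signs. Therefore

$$\frac2\ell\langle v,u\rangle\ge|\langle v,\nu\rangle|-\frac\sigma4\|g\| .$$

Since $q\in S$, this and Lemma 1 (b) yield

$$\langle q,P_Sv\rangle=\langle g,v\rangle-\langle g,\nu\rangle\langle v,\nu\rangle+\frac{2\|g\|}{\ell}\langle v,u\rangle\ge\frac\sigma2\|g\|^2-\frac\sigma4\|g\|^2=\frac\sigma4\|g\|^2 .$$

In particular $q\ne0$. Also $\|q\|\le(1+4r)\|g\|\le5r\|g\|$. Hence

$$\|P_Sv\|\le2\|g\|=\|g'\|,\qquad\langle g',P_Sv\rangle\ge\frac{\sigma}{10r}\|g\|^2=\frac{\sigma}{40r}\|g'\|^2 .\qquad\square$$

*Proof of Theorem 1.* We use induction on $n$, for all values of $\sigma$, $x$, and $\rho$ at once. If $n=0$, there is one query and its reply is the zero vector. Let $n\ge1$.

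(i) Step 3 ensures that $\|x_j-x\|\le3\rho$. In Step 2 we have $\|p-x_j\|\le\frac32\rho$ and $\ell\le3\rho$. By induction, $\|u\|\le2r\ell\le6r\rho$. So every query is within $(\frac92+6r)\rho\le11^n\rho$ of $x$.

There are at most $J$ rounds, and $J$ is at most a constant multiple of $1+\log_+(\rho/\tau)$. Each round runs at most $(1+6M^2)^{2n}$ searches in dimension $n-1$, each with radius at most $6\rho$. The bound on the number of queries follows by induction.

(ii) Let $\bar z\in x+\rho\mathbb B$ be a zero of $F$, and suppose that every reply has norm greater than $\tau$. We claim that the search does not terminate early and that $\|x_j-\bar z\|\le\rho_j$ for all $j\le J$. This holds for $j=0$. Assume it for some $j<J$. The choice in Step 3 is possible because $F$ itself qualifies. Let $F'$ and $y$ be the objects chosen.

Suppose that $\|y-\bar z\|>\rho_j/2$. Since $\bar z+\frac12\rho_j\mathbb B\subset x_j+\frac32\rho_j\mathbb B$, Lemma 1 applies to the record of round $j$ with $\rho_j$ in place of $\rho$. It produces $a$, $b$, and $\hat F$. The map $G(u)=P_S\hat F(p+u)$ belongs to $\mathcal F(S)$ and has a zero of norm at most $2\ell$.

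Consider the search that Step 2 ran for this pair $a,b$. By (i), its queries satisfy $\|u\|\le2r\ell$. By Lemma 2, $G$ $\sigma'$-fits its record, and $\|g'\|=2\|g\|$ for each of its replies. The induction hypothesis is a statement about the completed record, so it does not matter that $G$ was chosen afterwards. It gives a reply with $\|g'\|\le\tau$. Then $\|g\|\le\tau/2$, a contradiction.

Thus $\|y-\bar z\|\le\rho_{j+1}$, and so $\|y-x_j\|\le\frac32\rho_j$. This proves the claim. The reply $g$ at $x_J$ now satisfies

$$\sigma\|g\|\le\|F(x_J)\|\le\|x_J-\bar z\|\le\sigma\tau ,$$

which contradicts $\|g\|>\tau$. $\square$

*Proof of Theorem 2.* Use the replies $g=-(1+\delta)w$ with $\sigma=(1-\delta)/(1+\delta)$. Then $F=-D$ $\sigma$-fits every record, and $\|g\|\le\tau$ certifies that $\|D(z)\|\le\tau$.

For (i), apply Theorem 1 with $x=0$, $\rho=1$, and $\tau=\varepsilon$.

For (ii), run the search successively with $x=0$, $\rho=2^{2^j}$, and $\tau=2^{-2^j}$ for $j=0,1,\dots$. The runs up to the $j$th use $O(2^{jn})$ queries in total. For all large $j$, the $j$th run finds a residual of at most $2^{-2^j}$.

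For (iii), start from a point within $\rho\le R$ of $Z$ and take $\tau=\rho/\kappa^2$. With $O(\log^n\kappa)$ queries the search finds a point within $\rho/\kappa$ of $Z$. Repeat this $\lceil\log(1/\varepsilon)/\log\kappa\rceil$ times. $\square$

## 4. A lower bound in convex programming

We now show that the exponent $n$ cannot be improved. This is so for smooth convex programs and under the stronger criterion $(\mathcal L'_\delta)$.

### 4.1. Statement of the bound

**Theorem 3.** *There is an absolute constant $t_0$ with the following property. Let $1\le m\le n$ and $t\ge t_0$ be integers, and let $\delta\in(0,1)$. For every method there are a strongly convex $C^\infty$ function $f$ on $\mathbb R^n$, with minimizer in $\mathbb B$, and replies satisfying $(\mathcal L'_\delta)$ for $T=\lambda^{-1}\nabla f$, such that each of the first $t^m$ queries $z$ satisfies*

$$\|D(z)\|\ge\tfrac1{12}\,(\delta/4)^{2m-2}\,6^{-3m^2t}.$$

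The function has $m$ nested curved valleys, each much steeper than the one before. Away from the floor of a valley, the permitted error hides the slopes of all the shallower valleys. Locating a floor takes a binary search, and that search must be repeated at each new position.

### 4.2. Construction of the valleys

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put $b(u)=\chi(\|u\|^2)$. There is a constant $C_0\ge1$, independent of the dimension, that bounds $\|\nabla b\|$ and $\|\nabla^2b\|$. Choose $t_0\geq1$ so that $48C_0t\,5^t\le6^t$ for all $t\ge t_0$. Set

$$K=6^t,\qquad h_i=K^{-i},\qquad\varrho_i=6t\,h_{i+1},\qquad\omega=\tfrac12\,5^{-t}.$$

Then

$$\varrho_i\le h_i,\qquad\varrho_i(1+C_0/h_i)\le\tfrac14\,5^{-t},\qquad8C_0\le K. \tag{7}$$

The adversary consists of players $1,\dots,m$. Player $i$ maintains a function $\phi_i$ on $\mathbb R^{i-1}$, initially zero. In particular, $\phi_1$ is a constant. Write

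$$\xi_i(u)=u_i-\phi_i(u_1,\dots,u_{i-1}).$$

When handed a point $u=(\bar u,u_i)\in\mathbb R^{i-1}\times\mathbb R$, player $i$ returns a *verdict* $(l,s)$, with $l\le i$ and $s=\pm1$, as follows.

1. Assign to $u$ a *depth* $d$. It is one more than the largest depth of a point $u'$ previously handed to this player with $\|\bar u'-\bar u\|\le2h_i$. If there is no such point, $d=1$.

2. If $d\le t$, let $s=1$ when $\xi_i(u)\ge0$ and $s=-1$ otherwise. Subtract the bump $s\,5^{-d}\,b((\cdot-\bar u)/h_i)$ from $\phi_i$, and return $(i,s)$.

3. If $d>t$, and a point within $5th_i$ of $\bar u$ has already been handed to player $i-1$, return the verdict given for one such point. If $d>t$ and there is no such point, hand $\bar u$ to player $i-1$ and return that player's verdict.

**Lemma 3.** *Suppose that player $m$ is handed at most $t^m$ points.*

(a) *Player 1 never reaches Step 3, so all verdicts are defined.*

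(b) *At all times, $|\phi_i|\le\frac14$, $\|\nabla\phi_i\|\le C_0/h_i$, and $\|\nabla^2\phi_i\|\le C_0/h_i^2$.*

(c) *Suppose that player $i$ returns $(l,s)$ for $u$. From then on, $s\xi_l\ge\omega$ on the ball $u+\varrho_i\mathbb B$, and the functions $\xi_j$ with $l<j\le i$ do not change on that ball.*

*Proof.* (a) Let $Q_i$ be the number of points handed to player $i$ up to a given moment. A point $u$ of depth greater than $t$ ends a chain of $t$ such points with consecutive depths. Their first $i-1$ coordinates lie within $2th_i$ of $\bar u$. The points handed on to player $i-1$ are more than $5th_i$ apart, so their chains are disjoint. Thus $Q_{i-1}\le Q_i/t$. It follows that $Q_1\le t$, so no depth assigned by player 1 exceeds $t$.

(b) Two bumps of the same player whose supports meet have centers within $2h_i$, and hence different depths. The bounds follow from $\sum_{d\ge1}5^{-d}=\frac14$.

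(c) We use induction on $i$. Suppose first that the verdict comes from Step 2. Just after the update, $s\xi_i(u)\ge5^{-d}$. The later bumps that do not vanish at $\bar u$ have distinct depths greater than $d$. So $s\xi_i(u)\ge\frac34\,5^{-d}\ge\frac34\,5^{-t}$ from then on. By (b) and (7), $s\xi_i\ge\omega$ on $u+\varrho_i\mathbb B$.

Suppose next that the verdict comes from Step 3. Every later point $u'$ with $\|\bar u'-\bar u\|\le2h_i$ has depth greater than $t$ and produces no bump. Hence $\phi_i$ does not change on $\bar u+h_i\mathbb B$. By induction, the conclusion for player $i-1$ holds on a ball of radius $\varrho_{i-1}=6th_i$ whose center is within $5th_i$ of $\bar u$. That ball contains $\bar u+h_i\mathbb B$. Since $\varrho_i\le h_i$, the assertion follows. $\square$

### 4.3. Proof of the bound

*Proof of Theorem 3.* Put $\theta=\delta/4$ and $\eta=K^{-3m}$. For $1\le i\le m$ define

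$$A_i=\theta^{2m-2}\eta^{m+i-1},\qquad r_i=(\theta\eta)^{i-1},\qquad a_i=A_i/r_i=A_1\theta^{1-i}.$$

For $x\in\mathbb R^n$ write $u=(x_1/r_1,\dots,x_m/r_m)$, and let

$$Q(x)=\tfrac12\sum_{i\le m}A_iu_i^2+\tfrac12\sum_{i>m}x_i^2 .$$

Let $\psi$ be a convex $C^\infty$ function with $\psi'(y)=\operatorname{sign}y$ for $|y|\ge\omega$. Then $|\psi'|\le1$. Using the functions $\phi_i$ as they stand after the last query, we shall take

$$f(x)=Q(x)+\sum_{i=1}^mA_i\,\psi(\xi_i(u)).$$

*Properties of $f$.* By (7), for every $j$,

$$\sum_{i>j}A_i\,C_0/h_i^2\le2C_0K^{-m}A_j\le A_j/4 . \tag{8}$$

The Hessian of $\psi\circ\xi_i$ in $u$ is $\psi''\nabla\xi_i\nabla\xi_i^T-\psi'\nabla^2\phi_i$, and $\phi_i$ depends only on $u_1,\dots,u_{i-1}$. By Lemma 3 (b) and (8), the Hessian of $f$ in $u$ is at least $\frac34\operatorname{diag}(A_1,\dots,A_m)$. So $f$ is strongly convex. The same bounds give

$$\Big|\frac{\partial f}{\partial x_j}-a_j\big(u_j+\psi'(\xi_j(u))\big)\Big|\le\frac{a_j}4\qquad(j\le m).$$

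If $|u_j|>\frac12$, then $\psi'(\xi_j(u))=\operatorname{sign}u_j$, and this partial derivative cannot vanish. Hence the minimizer has norm at most $\frac12\sum r_j\le1$.

*The replies.* Given a query $z$, hand player $m$ the point $u^\circ$ with coordinates $u_j^\circ=z_j/(r_j+a_j)$. Let $(l,s)$ be the verdict. Using the functions $\phi_i$ as they stand at this moment, put

$$\tilde f(x)=Q(x)+sA_lu_l+\sum_{i>l}A_i\,\psi(\xi_i(u)).$$

This function is convex by the Hessian estimate above. Let $x$ solve $x+\nabla\tilde f(x)=z$, and reply with

$$w=x-z=-\nabla\tilde f(x).$$

The reply depends only on the queries made so far. It remains to check it against the final function $f$.

By (8), for $j\le m$ we have $\partial\tilde f/\partial x_j=a_j(u_j+e_j)$ at $x$, where $|e_j|\le\frac54$ and $|e_l-s|\le\frac14$. The equation for $x$ gives $u_j-u_j^\circ=-a_je_j/(r_j+a_j)$. Therefore

$$\|u-u^\circ\|\le\tfrac54\sum_{j\le m}\frac{a_j}{r_j}\le\frac{2a_m}{r_m}=2\eta<\varrho_m .$$

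So $u$ is an interior point of the ball in Lemma 3 (c). In particular $s\xi_l(u)\ge\omega$, and hence $su_l\ge-\frac14$. It follows that

$$\|w\|\ge a_l\,|u_l+e_l|\ge a_l/2 . \tag{9}$$

Lemma 3 (c) also shows that the terms with $i>l$ in $f$ and $\tilde f$ agree near $x$, and that $\psi'(\xi_l(u))=s$ for the final $\xi_l$. Thus only the components $j<l$ of $\nabla f(x)-\nabla\tilde f(x)$ can be nonzero. By (8), the $j$th has magnitude at most $\frac54a_j$. Since $\theta\le\frac14$,

$$\|\nabla f(z+w)+w\|\le\tfrac54\sum_{j<l}a_j\le\tfrac54\,\frac{\theta}{1-\theta}\,a_l\le\tfrac5{12}\,\delta a_l . \tag{10}$$

Inequalities (9) and (10) give $(\mathcal L'_\delta)$. With (2), they also give

$$\|D(z)\|\ge\tfrac12a_l-\tfrac5{12}a_l\ge\tfrac1{12}A_1=\tfrac1{12}(\delta/4)^{2m-2}6^{-3m^2t}.\qquad\square$$

## 5. The optimal order for fixed and vanishing tolerances

### 5.1. Statement of results

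**Theorem 4.** *Fix $n\ge1$, and let $\varepsilon\to0$.*

(i) *For every fixed $\delta\in(0,1)$, $\;N_n(\varepsilon,\delta)\asymp\log^n(1/\varepsilon)$.*

(ii) *For every fixed $\gamma>0$, $\;N_n(\varepsilon,\varepsilon^\gamma)\asymp\log^m(1/\varepsilon)$, where $m=\min\{n,\lceil1/(2\gamma)\rceil\}$.*

*The constants depend on $n$ and on $\delta$ or $\gamma$. Both statements remain true if $(\mathcal L_\delta)$ is replaced by $(\mathcal L'_\delta)$ in Definition 1.*

Now let the $k$th reply have its own tolerance $\delta_k$, as in [2]. Let $\varepsilon_k$ be the infimum of the residuals that can be guaranteed with $k$ queries, in the sense of Definition 1.

**Corollary 1.** *Let $1>\delta_0\ge\delta_1\ge\dots>0$. There are $c,C>0$, depending only on $n$ and $\delta_0$, such that for all large $k$*

$$c\Big(k^{1/n}+\min\big\{k,\log(1/\delta_{\lfloor k/2\rfloor})\big\}\Big)\le\log\frac1{\varepsilon_k}\le C\Big(k^{1/n}+\min\big\{k,\log(1/\delta_k)\big\}\Big).$$

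In particular, tolerances that decay like a power of $k$ give $\varepsilon_k=\exp(-\Theta(k^{1/n}))$, whether or not they are summable. For $n\ge2$, the sequence $\varepsilon_k$ converges R-linearly to zero if and only if $\delta_k$ does. These are worst-case statements over all operators, so they are consistent with the asymptotic results of [2] for a single operator.

### 5.2. Proofs

We use the shallow cut lemma for the ellipsoid method [5, Sect. 3.3]. Let $\mathcal E\subset\mathbb R^n$ be an ellipsoid with center $z$, and suppose that $W=\max_{y\in\mathcal E}\langle a,z-y\rangle>0$. Then

$$\{y\in\mathcal E:\langle a,z-y\rangle\ge-W/(2n)\}$$

lies in an explicit ellipsoid of volume at most $q_n\operatorname{vol}\mathcal E$, where $q_n<1$ depends only on $n$.

The next lemma builds one long proximal step from short ones, at the cost of a bounded factor in the relative error.

**Lemma 4.** *Let $F\in\mathcal F(\mathbb R^n)$, and let the replies satisfy $\|g-F(z)\|\le\delta\|g\|$ with $0<\delta\le1/(26\sqrt n)$. Put $s=1/(16\delta^2)$ and $F^+=I-(I+sF)^{-1}$. Given $x$, one can find with at most $C(n)\log(1/\delta)$ queries a queried point $z$ such that*

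$$\|(x-z)-F^+(x)\|\le13\sqrt n\,\delta\,\|x-z\|,\qquad\|F(z)\|\le128\sqrt n\,\delta^2\,\|F^+(x)\| .$$

*Proof.* Let $\hat z=(I+sF)^{-1}(x)$ and $v=F(\hat z)$. Then $F^+(x)=x-\hat z=sv$. Put $R=\|x-\hat z\|$. For a query $z$ with reply $g$, set

$$a=g+(z-x)/s,\qquad d=\|x-z\|,\qquad\beta=d^2/s^2,\qquad h=z-\hat z,\qquad\Delta=F(z)-v .$$

The method knows $a$, $d$, and $\beta$. We have $a=\Delta+h/s+(g-F(z))$ and $\|g-F(z)\|\le2\delta(\|\Delta\|+\|v\|)$. By (3),

$$\langle a,h\rangle\ge\|\Delta\|^2+16\delta^2\|h\|^2-2\delta\|h\|(\|\Delta\|+\|v\|)\ge\tfrac12\|\Delta\|^2+12\delta^2\|h\|^2-\tfrac12\|v\|^2 .$$

Now $\|v\|\le(d+\|h\|)/s$ and $s^{-2}\le4\delta^2$. Hence

$$\langle a,h\rangle\ge\tfrac12\|\Delta\|^2+8\delta^2\|h\|^2-\beta . \tag{11}$$

It follows that $\langle a,h\rangle+2\beta\ge(d+\|h\|)^2/(2s^2)$. Since $\|\Delta\|\le\|h\|$, we also have $\|a\|\le2(d+\|h\|)$. Because $d+\|h\|\ge R$, the half-space

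$$\{y:\langle a,z-y\rangle\ge-2\beta\} \tag{12}$$

contains the ball $\hat{\mathbb B}=\hat z+\frac{R}{4s^2}\mathbb B$.

First query $x$, obtaining $g^0$. If $g^0=0$, return $z=x$. Otherwise start from the ball with center $x$ and radius $4s\|g^0\|$. Monotonicity and nonexpansiveness give $R/s\le\|F(x)\|\le2R$. So this radius lies between $2R$ and $16sR$, and the ball contains $\hat{\mathbb B}$.

At each step, query the center $z$ of the current ellipsoid and compute $W$. If $W>4n\beta$, apply the shallow cut lemma. The retained half-space contains (12), so the new ellipsoid still contains $\hat{\mathbb B}$. By comparison of volumes, this happens at most $C(n)\log(1/\delta)$ times.

When $W\le4n\beta$, return $z$. Since $\hat z$ lies in the ellipsoid, $\langle a,h\rangle\le W$, and (11) gives

$$\tfrac12\|\Delta\|^2+8\delta^2\|h\|^2\le5n\beta .$$

Thus $\|h\|\le13\sqrt n\,\delta d\le d/2$, which proves the first assertion and shows that $d\le2R$. Also $\|\Delta\|\le\sqrt{10n}\,d/s$. Therefore

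$$\|F(z)\|\le\|v\|+\|\Delta\|\le8\sqrt n\,R/s=128\sqrt n\,\delta^2R .\qquad\square$$

**Lemma 5.** *For fixed $n,m\ge1$ and all sufficiently small $\delta>0$,*

$$N_n(\delta^{2m},\delta)\le C(n,m)\log^m(1/\delta).$$

*Proof.* Put $F_0=-D$ and $\delta^{(j)}=(13\sqrt n)^j\delta$. Take $\delta$ so small that $\delta^{(m)}\le\frac12$. For $j<m$, let $F_{j+1}$ be the map $F_j^+$ of Lemma 4 for the tolerance $\delta^{(j)}$. By Proposition 1, all these maps lie in $\mathcal F(\mathbb R^n)$ and have the same zeros.

Lemma 4 turns replies for $F_j$ with tolerance $\delta^{(j)}$ into the reply $x-z$ for $F_{j+1}$ with tolerance $\delta^{(j+1)}$. By induction, one reply for $F_m$ at a point $x$ costs $O(\log^m(1/\delta))$ original queries. It also identifies one of these queries $z$ with

$$\|F_0(z)\|\le C_1\delta^{2m}\|F_m(x)\|,$$

where $C_1\ge2$ depends only on $n$ and $m$. By Theorem 2 (i) with tolerance $\frac12$, a number of replies for $F_m$ depending only on $n$ and $m$ yields a point $x$ with $\|F_m(x)\|\le1/C_1$. $\square$

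*Proof of Theorem 4.* (i) The upper bound is Theorem 2 (i). For the lower bound, apply Theorem 3 with $m=n$ and $t=\lfloor c\log(1/\varepsilon)\rfloor$. If $c>0$ is small, the residual bound there exceeds $\varepsilon$ for all small $\varepsilon$.

(ii) Let $\delta=\varepsilon^\gamma$. If $m=n$, the upper bound follows from Theorem 2 (i) with tolerance $\frac12$. Otherwise $2m\gamma\ge1$, so $\delta^{2m}\le\varepsilon$ and Lemma 5 applies.

For the lower bound, note that $2(m-1)\gamma<1$. Hence $\delta^{2m-2}/\varepsilon$ is a positive power of $1/\varepsilon$. Theorem 3 again applies with $t=\lfloor c\log(1/\varepsilon)\rfloor$ for small $c>0$.

The upper bounds use only $(\mathcal L_\delta)$, and the replies in Theorem 3 satisfy $(\mathcal L'_\delta)$. This proves the last assertion. $\square$

*Proof of Corollary 1.* For the right-hand inequality, apply Theorem 3 twice with $\delta=\delta_k$: once with $m=n$ and $t=\lceil k^{1/n}\rceil$, and once with $m=1$ and $t=k$.

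For the left-hand inequality, Theorem 2 (i) with tolerance $\delta_0$ gives $\log(1/\varepsilon_k)\ge ck^{1/n}$. Put $\Lambda=\min\{k,\log(1/\delta_{\lfloor k/2\rfloor})\}$. We may assume that $\Lambda>k^{1/n}$, since otherwise we are done. Discard the first $\lfloor k/2\rfloor$ replies. Then apply Lemma 5 with $m=1$ and $\delta=e^{-c'\Lambda}\ge\delta_{\lfloor k/2\rfloor}$, where $c'\in(0,1]$. For small $c'$ this uses at most $k/2$ further queries, and it gives $\log(1/\varepsilon_k)\ge2c'\Lambda$. $\square$
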